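# The Exact Search Exponent of Safe Pruning for High-Order Interaction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe feature pruning fits the LASSO over products of covariates without listing all the products. It relies on a product becoming small as factors are added, so it loses its power when the covariates are dense. In this paper we ask how much of the interaction tree a safe rule has to examine, and whether sparsity is really needed. We answer this for independent covariates with any common non-degenerate law $\mu$ on $[0,1]$. With $d$ covariates, $n$ instances and regularization parameter $\varepsilon n$, the best rule that works from finite-precision sample averages has cost
$$d^{(1+o(1))\log(1/\varepsilon)/\log(1/\rho)},$$
where $\rho=\rho(\mu)$ solves an explicit scalar equation. We give a new rule that attains this exponent and is safe on every data set, and we prove the matching lower bound. On pure noise, pruning by anti-monotonicity has the optimal exponent exactly when at least half of the covariate values are zero. Its exponent diverges as the covariates become dense. The optimal exponent does not, because $\rho$ never exceeds the reciprocal of the golden ratio. The proof also determines the exact exponential rate at which $k$-wise independence controls a product of variables with law $\mu$.

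## 1 Introduction

The LASSO [1] usually leaves most coefficients at zero. *Safe feature screening* [2] identifies some of these coefficients before training, with a guarantee that removing their features does not change the solution.

In a high-order interaction model there are too many features to screen one at a time. Nakagawa, Suzumura, Karasuyama, Tsuda and Takeuchi [3] arranged the products of covariates in a tree and introduced *safe feature pruning* (SFP), which removes whole subtrees. SFP rests on anti-monotonicity: if the covariates lie in $[0,1]$, a feature is at least as large as each of its descendants. The authors restrict their conclusions to sufficiently sparse covariates. In their pure-noise experiment, the running time grows about 26-fold as the fraction of zeros falls from 95% to 80%.

In this paper we ask whether the dependence on sparsity belongs to the problem or only to the rule. Let the covariates be independent with law $\mu$ and mean $p$, and let the regularization parameter be $\varepsilon n$. On pure noise, anti-monotonicity starts to prune at depth $\log(1/\varepsilon)/\log(1/p)$, so this is the exponent of $d$ in its cost. We show that, as $\varepsilon\to0$, the best possible exponent is
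$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}$$
for a constant $\rho\le p$ determined by $\mu$. Equality $\rho=p$ holds if and only if $\mu(\{0\})\ge 1/2$. For binary covariates,
$$\rho=\min\Big\{p,\ \frac{\sqrt{p^2+4p}-p}{2}\Big\}.\tag{1}$$
For every law, $\rho\le1/\varphi$, where $\varphi=(1+\sqrt5)/2$.

The key idea is to use cancellation as well as size. A deep feature need not be small in order to be discarded. It is enough that it lies close to a combination of shallow features, with an error that shallow features can also certify.

## 2 LASSO for high-order interaction models

### 2.1 Problem setup

The training set is $\{(z^i,y^i)\}_{i\in[n]}$ with $z^i\in[0,1]^d$ and $y^i\in\mathbb R$. We write $\hat{\mathbb E}$ for the sample average and assume $\hat{\mathbb E}y^2\le1$. Each $S\subseteq[d]$ is a node of the tree, with feature $x_S=\prod_{j\in S}z_j$. We allow all orders and, unlike [3], include the root $x_\emptyset=1$ as a feature. The LASSO problem, divided by $n$, is
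$$\min_\beta\ \frac12\hat{\mathbb E}\Big(y-\sum_S\beta_Sx_S\Big)^2+\frac\lambda n\|\beta\|_1 .\tag{2}$$

Fix a law $\mu$ on $[0,1]$ that is not a point mass. Let $p$ be its mean and $\eta=\mu(\{0\})$ its *sparsity*. The symbol $\mathbb E$ denotes expectation over independent covariates with law $\mu$. A *random design* has all $z^i_j$ independent with law $\mu$. *Pure noise* is a random design with independent uniform signs as responses. Constants $C$ and $C_0$ depend only on $\mu$.

Pruning scores are built from sums over instances, and we measure cost by counting such sums. A *statistical rule* with tolerance $\tau$ knows $\mu,d,n,\lambda$ and adaptively chooses functions $q(z,y)$ with $|q|\le\max\{1,|y|\}$. For each one it receives an answer $\langle q\rangle$, which is *admissible* if $|\langle q\rangle-\hat{\mathbb E}q|\le\tau$. It finally returns a family $\mathcal A$ of nodes.

The rule is *safe* if, for every training set and all admissible answers, $\mathcal A$ contains the support of a solution of (2). Its *cost* is the number of queries plus $|\mathcal A|$. A query may involve any number of covariates, and the rule need not follow the tree.

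### 2.2 Preliminaries and basic idea

**Safe screening.** We use the standard optimality conditions.

**Lemma 1.** *A vector $\beta$ with residual $\xi=y-\sum_S\beta_Sx_S$ solves (2) if and only if $|\hat{\mathbb E}\xi x_S|\le\lambda/n$ for all $S$, and $\hat{\mathbb E}\xi x_S=(\lambda/n)\operatorname{sign}\beta_S$ whenever $\beta_S\neq0$. All solutions have the same residual on the sample.*

Call a pruning rule *monotone* if it discards the descendants of $S$ only when the optimal residual satisfies
$$|\hat{\mathbb E}\xi x'|<\lambda/n\quad\text{for every vector } 0\le x'\le x_S.\tag{3}$$
SFP is of this type, since $0\le x'\le x_S$ is all it uses about a descendant. The *ideal* monotone rule prunes whenever (3) holds.

**The rate of a covariate law.** For $a\in[-1,1]$, let
$$M_a(\omega)=\frac{\omega+a}{1+a\omega}.$$
This function is holomorphic and bounded by 1 on the unit disc. For $0\le t<1$, define
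$$\Lambda(t)=\sup\big\{\mathbb E[z\,M_{a(z)}(t)]\ :\ a:[0,1]\to[-1,1],\ \mathbb Ea=0\big\}.$$

**Lemma 2.** *The equation $\Lambda(t)=t$ has a unique solution $\rho\in(0,1)$, and the supremum at $t=\rho$ is attained by some function $a$. Moreover:*

*(a) $\rho\le1/\varphi$.*

*(b) $\rho=p$ if $\eta\ge1/2$, and $\rho<p$ if $\eta<1/2$.*

*(c) If $\eta<1/2$, then $a$ can be chosen together with a constant $c\in(0,1)$ and a function $0\le\kappa\le1/\rho$, vanishing wherever $|a|<1$, such that*
$$z=c(1+\rho a(z))^2+\rho\, a(z)\kappa(z)\quad\text{for all }z\in[0,1],\tag{4}$$
$$c+\mathbb E\kappa+c\,\mathbb Ea^2=1.\tag{5}$$

The proof is in Appendix A.

**Characters.** Let $\Psi=\{z\}$ if $\eta\ge1/2$, and $\Psi=\{z,a,a^2,\rho\kappa,\rho a\kappa\}$ otherwise. A *character* with support $T$ and degree $|T|$ is a function
$$\chi=\prod_{j\in T}\frac{\psi_j(z_j)-\mathbb E\psi_j}{2},\qquad\psi_j\in\Psi.$$
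Thus $|\chi|\le1$, and $\mathbb E\chi=0$ unless $T=\emptyset$. A *polynomial of degree $K$ and weight $A$* is a linear combination of characters of degree at most $K$ whose coefficients have absolute sum at most $A$.

### 2.3 Related works

Anti-monotonicity is used in itemset boosting [4], in SFP [3], and in its successor, safe pattern pruning [5, 6]. The pruning rules of [5, 6] sharpen the region known to contain the dual solution, and they remain monotone in the sense of (3). WHInter [7] treats pairwise interactions and tightens branch bounds by reusing earlier scans. To our knowledge, the optimal exponent of safe pruning has not been determined before.

Products under limited independence have been studied extensively. By [8, 9], $k$-wise independence fixes the mean of a product of $[0,1]$-valued variables up to $e^{-\Omega(k)}$. Gopalan and Yehudayoff [10] and Gopalan, Kane and Meka [11] give variance-sensitive bounds, again with an unspecified constant in the exponent. For bits, [12, 13] estimate the largest probability that all of them equal 1. Conjunctions are also known to have $L^1$ approximations of degree $O(\log(1/\varepsilon))$ under product laws [14, 15]. In our problem the constant in such a bound is the exponent of $d$, and Theorem 3 determines it for every $\mu$.

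Several of our tools have earlier sources. Sandwiching by sums of functions of few variables is from [16, 17], and its use as a certificate checked on the sample is from testable learning [18, 19]. Real-rootedness is used to control the tail of a product expansion in [10]. Statistical rules are the statistical query algorithms of Kearns [20], and our orthogonality argument follows [21, 22]. The loop in Algorithm 1 is a standard energy-increment argument. The pairing of $M_a$ with (4) was suggested by Lempert's duality for extremal discs [23], although we use no result from that theory.

## 3 Safe moment pruning for high-order interaction models

Algorithm 1 describes the proposed rule, *safe moment pruning* (SMP). It has parameters $K$, $s$ and $\tau$. For $J\subseteq[d]$, let $\mathcal A(J)=\{U\subseteq J:|U|<s\}$. Let $\mathcal X(J)$ be the set of characters of degree between 1 and $K$ whose support avoids $J$.

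**Algorithm 1 (safe moment pruning)**

1. Set $J\leftarrow\emptyset$.
2. While some $v\in\{y,|y|\}$, $U\in\mathcal A(J)$ and $\chi\in\mathcal X(J)$ satisfy $|\langle v\,x_U\chi\rangle|>2\tau$, add the support of one such $\chi$ to $J$.
3. Check that $|\langle x_Ux_{U'}\chi\rangle|\le2\tau$ for all $U,U'\in\mathcal A(J)$ and $\chi\in\mathcal X(J)$.
4. Check that $\langle x_U\rangle\le\varepsilon^2/2$ for all $U\subseteq J$ with $|U|=s$.
5. If both checks pass, return $\mathcal A(J)$. Otherwise return all nodes.

No query involves more than $K$ covariates outside $J$. The following theorem explains why such queries control interactions of every order, and how large $K$ has to be.

**Theorem 3 (sharp approximation of products).** *There is a constant $C_0\geq 1$ such that the following hold for every integer $k\ge2$.*

*(a) For every finite nonempty set $V$, there are polynomials $P,W$ in the variables $z_V$, of degree $k+C_0\sqrt{k\log k}$ and weight $e^{C_0k}$, such that*
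$$|x_V-P|\le W\ \text{ everywhere on }[0,1]^V,\qquad\mathbb EW\le C_0k^2\rho^k.$$

*(b) There are $m\in[k,C_0k]$ and $\theta:[0,1]^m\to[-1,1]$ such that*
$$\mathbb E[\theta\mid z_T]=0\ \text{ whenever }|T|<k,\qquad\mathbb E[\theta\,x_{[m]}]\ge\frac{\rho^k}{C_0k}.$$

The proof is in Appendix B.

Given $\varepsilon$, let $k\ge2$ be the least integer with $\Delta:=C_0k^2\rho^k\le(1-p)\varepsilon/8$. Set
$$K=\lceil k+C_0\sqrt{k\log k}\,\rceil,\quad A=e^{C_0k},\quad s=\Big\lceil\frac{\log(\varepsilon^2/4)}{\log p}\Big\rceil,\quad\tau=\frac{(1-p)\varepsilon^3}{8A}.\tag{6}$$

**Theorem 4 (the search exponent).** *Let $L=\log(1/\varepsilon)/\log(1/\rho)$. There is a constant $C$ such that the following hold for all sufficiently small $\varepsilon$ and all $d\ge CL$.*

*(a) With the parameters (6), SMP has tolerance at least $\varepsilon^C$. On every training set, its output contains the support of every solution of (2) for every $\lambda\ge\varepsilon n$.*

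*(b) On a random design with $n\ge\varepsilon^{-C}\log d$, the following holds with probability at least $1-1/d$, simultaneously for all responses and all admissible answers. SMP retains at most $e^{CL^2}$ nodes, and its cost is at most*
$$e^{CL^2}\,d^{\,L+C\sqrt{L\log L}}.$$

*(c) Take any safe statistical rule for $\lambda=\varepsilon n$ with tolerance $\tau\in(0,\varepsilon]$. On pure noise with $n\ge C\tau^{-2}L\log d$, with probability at least $1-1/d$, there are admissible answers on which its cost is at least*
$$\tau^2e^{-CL^2}\,d^{\,L-C\log L}.$$

For comparison, monotone rules behave as follows.

**Proposition 5.** *Let $\varepsilon$ be sufficiently small, $\lambda=\varepsilon n$ and $n\ge\varepsilon^{-C}\log d$. On pure noise, with probability at least $1-1/d$, condition (3) fails at every node with $p^{|S|}\ge3\varepsilon$ and holds at every node with $p^{|S|}\le\varepsilon$.*

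Both results are proved in Appendix C.

On pure noise, the ideal monotone rule therefore has exponent $\log(1/\varepsilon)/\log(1/p)+O(1)$. By Lemma 2(b), this is asymptotically optimal if and only if $\eta\ge1/2$. When $\eta<1/2$, no improvement in locating the dual solution can close the gap.

Theorem 4(b) makes no modelling assumption on the response, which may even be chosen after the design. A single run covers the whole regularization path down to $\varepsilon n$. If $\mu$ is misspecified or the covariates are dependent, SMP may prune nothing, but it remains safe.

Theorem 3 also sharpens the bound $e^{-\Omega(k)}$ of [8, 9] for identically distributed variables.

**Corollary 6.** *Let $D_k$ be the supremum of $|\mathrm E[Z_1\cdots Z_m]-p^m|$ over all $m$ and all $k$-wise independent variables $Z_j$ with law $\mu$. Then $D_k^{1/k}\to\rho$.*

*Proof.* Apply Theorem 3(a) with a parameter $k-O(\sqrt{k\log k})$ for which the degree is at most $k$. Then $k$-wise independence preserves the means of $P$ and $W$, so $D_k\le2\,\mathbb EW\le\rho^{k-o(k)}$. For the lower bound, apply Theorem 3(b) with parameter $k+1$ and take the law with density $1+\theta$ relative to $\mu^m$. ∎

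## 4 Examples

We report no timing experiments. This section evaluates the exponents.

### 4.1 Binary covariates

If $p\le1/2$, then $\rho=p$. If $p>1/2$, the best choice is $a(0)=-1$ and $a(1)=(1-p)/p$, because $M_a(t)$ increases with $a$. The equation $\Lambda(t)=t$ becomes $t^2+pt-p=0$, which gives (1). As $p\to1$ we have $\rho\to1/\varphi$, so Lemma 2(a) is sharp.

### 4.2 Uniform covariates

For the uniform law and $0<t\le0.4$, the maximizer in Appendix A has $c=3/(6+2t^2)$, and integration gives $\Lambda(t)=(1-(1-t^2)c)/2$. Hence $\rho\approx0.2745$ is the real root of $4t^3-5t^2+12t-3$.

**Table 1.** The coefficient of $\log(1/\varepsilon)$ in the exponent of $d$, with natural logarithms.

| Covariate law | Sparsity | $\rho$ | Ideal monotone rule | SMP (optimal) |
|---|---|---|---|---|
| Bernoulli(0.05) | 95% | 0.050 | 0.33 | 0.33 |
| Bernoulli(0.5) | 50% | 0.500 | 1.44 | 1.44 |
| Bernoulli(0.75) | 25% | 0.569 | 3.48 | 1.77 |
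| Bernoulli(0.9) | 10% | 0.600 | 9.49 | 1.96 |
| Bernoulli(0.99) | 1% | 0.616 | 99.50 | 2.07 |
| Uniform on $[0,1]$ | 0% | 0.2745 | 1.44 | 0.77 |

## 5 Conclusion

We determined the search exponent of safe pruning for independent covariates with any common non-degenerate law on $[0,1]$. Sparsity of at least one half is exactly the condition under which anti-monotonicity gives the best exponent on pure noise. Safe pruning itself does not need sparsity, since the exponent $(1+o(1))\log_\varphi(1/\varepsilon)$ is always attainable.

The lower bound concerns statistical rules and does not cover all algorithms. The factors independent of $d$ in the upper bound are large and depend on $\mu$, so we do not claim a practical speed-up. Reducing these factors and treating dependent covariates are left for future work.

## Appendix A Proof of Lemma 2

Since $|\partial_tM_a(t)|\le(1-t)^{-2}$, the function $\Lambda$ is continuous on $[0,1)$. The choice $a=z-p$ gives $\Lambda(0)\ge\operatorname{Var}z>0$, and $\Lambda\le p<1$. So $\Lambda(t)=t$ has a largest solution $\rho\in(0,p]$. We prove uniqueness at the end.

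For (a), note that $M_a(t)\le t+(1-t^2)a$. If $t>1/\varphi$, the right side is at least $t^2+t-1>0$, and its mean is $t$. Hence
$$\Lambda(t)\le t-(1-p)(t^2+t-1)<t.$$

If $\eta\ge1/2$, take $a=1$ on $(0,1]$ and $a(0)=-(1-\eta)/\eta$. Since $M_1\equiv1$, we get $\Lambda\equiv p$ and $\rho=p$.

Suppose $\eta<1/2$. For $c>0$, let $a(z)$ be $(\sqrt{z/c}-1)/\rho$ clipped to $[-1,1]$. Its mean is continuous in $c$, tends to $1-2\eta>0$ as $c\to0$, and is negative at $c=1$. Choose $c\in(0,1)$ with $\mathbb Ea=0$.

For each $z$, the function $b\mapsto zM_b(\rho)-c(1-\rho^2)b$ is concave on $[-1,1]$, with derivative
$$(1-\rho^2)\big(z(1+\rho b)^{-2}-c\big).$$
It is therefore maximized at $b=a(z)$, so $a$ attains $\Lambda(\rho)$. Since $\mathbb Ea=0$ and $\eta<1/2$, the event $\{z>0,\ a<1\}$ has positive probability. Thus $\rho<p$, which completes (b).

Put $\kappa=|z-c(1+\rho a)^2|/\rho$. This vanishes where $|a|<1$, is at most $1/\rho$, and satisfies (4). Using $M_{\pm1}\equiv\pm1$ and $\mathbb Ea=0$, we obtain
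$$\rho=\mathbb E[zM_a(\rho)]=\mathbb E[c(1+\rho a)(\rho+a)+\rho\kappa]=\rho\,(c+c\,\mathbb Ea^2+\mathbb E\kappa).$$
This is (5).

In either case, define
$$\Phi(\omega)=\mathbb E[zM_{a(z)}(\omega)].$$
This function is holomorphic on the unit disc, and $|\Phi|\le p$. By Rouché's theorem, $\rho$ is the only zero of $\omega-\Phi(\omega)$ in the disc, and it is simple. Hence $\Phi(t)>t$ on $(-1,\rho)$. Since $\Lambda\ge\Phi$ on $[0,1)$, the solution $\rho$ is unique. As $\Phi$ is nondecreasing on $(-1,1)$, we also have
$$0\le\Phi'(\rho)<1.\tag{7}$$
∎

## Appendix B Proof of Theorem 3

We write $a_j=a(z_j)$ and $\kappa_j=\kappa(z_j)$, and use $[\omega^\ell]$ for a Taylor coefficient.

### B.1 Proof of part (a)

Let $m=|V|$ and $m_0=\lceil k\log\rho/\log p\rceil=O(k)$. It suffices to treat $m\le m_0$. Indeed, for a larger $V$, choose $V'\subset V$ of size $m_0$, with polynomials $P',W'$. Take $P=0$ and $W=P'+W'$. Then $W\ge x_{V'}\ge x_V$ and $\mathbb EW\le\rho^k+2\,\mathbb EW'$.

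If $\eta\ge1/2$, then $m_0=k$, and we take $P=x_V$ and $W=0$. From now on assume $\eta<1/2$.

Put $\alpha=\mathbb Ea^2$ and
$$g_z(\omega)=c(1+a(z)\omega)^2+a(z)\kappa(z)\,\omega,\qquad h(t)=c+t\,\mathbb E\kappa+c\alpha t^2.$$
By (4) and (5), we have $g_z(0)=c$, $g_z(\rho)=z$ and $h(1)=1$.

**Lemma 7.** *For all $z,t\in[0,1]$, we have $z\,h(t)\le g_z(t\rho)$.*

*Proof.* Write each quadratic in terms of its leading coefficient and its values at $t=0$ and $t=1$. This gives
$$g_z(t\rho)-zh(t)=c(1-t)\big[1-z-t(\rho^2a^2-z\alpha)\big].$$
So it suffices to show that $\rho^2a^2\le1-z+z\alpha$.

If $a\le0$, then (4) gives $z\le1-\rho|a|$, and the claim follows.

If $a>0$, then (4) gives $c\le(1+\rho a)^{-2}$. The inequality $1-(1+u)^{-2}\ge u$ holds for $0\le u\le1/\varphi$, so Lemma 2(a) yields $1-c\ge\rho a$.

Next, $\rho(\kappa+ca^2)\le a^2$ at every point of $[0,1]$. This is clear where $|a|<1$. Where $a=1$, the left side is $z-c(1+\rho)^2+\rho c\le1$. Where $a=-1$, it is $c(1-\rho)^2-z+\rho c\le1$. Taking means and using (5) gives $\rho(1-c)\le\alpha$.

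Therefore $\rho^2a^2\le\rho^2a\le\alpha\le1-z+z\alpha$. ∎

**An expansion and its majorant.** Let $N=2m+1$, and define
$$G(\omega)=\prod_{j\in V}g_{z_j}(\omega)=\sum_{\ell=0}^{2m}G_\ell\,\omega^\ell.$$
Then $G(\rho)=x_V$. For $r>0$, put
$$F_j(r,\vartheta)=c|1+a_jre^{\mathrm i\vartheta}|^2+\kappa_jr=c+(2ca_j\cos\vartheta+\kappa_j)r+ca_j^2r^2,$$
$$F=\prod_{j\in V}F_j,\qquad H(r)=\frac1{2\pi}\int_0^{2\pi}F(r,\vartheta)\,d\vartheta=\sum_{\ell=0}^{2m}H_\ell\, r^\ell.$$
Coefficients with $\ell>2m$ are zero. We need four facts.

1. *Every $H_\ell$ is nonnegative, and $H_0=c^m$.* Expand $F$ over the set $T$ of factors that contribute $\kappa_jr$. By Parseval's identity, the circle mean of $|\prod_{j\notin T}(1+a_jre^{\mathrm i\vartheta})|^2$ is a polynomial in $r$ with nonnegative coefficients.

2. *$|G_\ell|r^\ell\le H(r)$.* This follows from Cauchy's formula and $|G(re^{\mathrm i\vartheta})|\le F(r,\vartheta)$.

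3. *$F(r,\vartheta)\le NH(r)$.* Indeed, $F$ is a nonnegative trigonometric polynomial of degree at most $m$, and each of its Fourier coefficients is bounded by its mean.

4. *The constants $\pi_\ell=\inf_{0<t\le1}h(t)^mt^{-\ell}$ satisfy $\mathbb EH_\ell\le\pi_\ell$ and $c^m\le\pi_\ell\le1$.* This holds because $\mathbb Ea=0$ gives $\mathbb EH(t)=h(t)^m$.

For a fixed point $z$, let $I_r$ be the random index with $\Pr(I_r=\ell)=H_\ell r^\ell/H(r)$. The next lemma shows that $I_r$ is concentrated, whatever the point.

**Lemma 8.** *Let $w=\lceil\sqrt{4m\log(8N^2)}\,\rceil$, and let $I_r'$ be an independent copy of $I_r$. Then $\Pr(I_r-I_r'\ge w)\le1/8$.*

*Proof.* Given $\delta>0$ and angles $\vartheta_\pm$, choose $\vartheta$ with
$$\cos\vartheta=\frac{\cos\vartheta_++\cos\vartheta_-}{2\cosh\delta}.$$
Write $F_j^\pm=F_j(re^{\pm\delta},\vartheta_\pm)$. By the AM–GM inequality,
$$\sqrt{F_j^+F_j^-}\le\frac{e^{-\delta}F_j^++e^{\delta}F_j^-}{2}=c\,|1+a_jre^{\mathrm i\vartheta}|^2\cosh\delta+\kappa_jr\le F_j(r,\vartheta)\cosh\delta.$$
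Square this and multiply over $j$. Apply Fact 3 and $\cosh^2\delta\le e^{\delta^2}$, and then average over $\vartheta_\pm$. The result is
$$H(re^\delta)H(re^{-\delta})\le N^2e^{m\delta^2}H(r)^2.$$
Thus the mean of $e^{\delta(I_r-I_r')}$ is at most $N^2e^{m\delta^2}$. Markov's inequality with $\delta=w/(2m)$ finishes the proof. ∎

**The polynomials.** Define
$$P=\sum_{\ell<k}G_\ell\rho^\ell,\qquad W=8N\rho^k\sum_{\ell\le k+w}\frac{H_\ell}{\pi_\ell}.$$
By Fact 4, $\mathbb EW\le8N^2\rho^k$.

Each factor $g_{z_j}$ or $F_j$ has constant term $c$, so $G_\ell$ and $H_\ell$ are polynomials of degree $\ell$ in the sense of §2.2. Each function in $\Psi$ has weight at most 3, so the coefficients of one factor have total weight at most $13/\rho$. Hence $P$ and $W$ have degree $k+w$ and weight at most $8N(13/(c\rho))^m$. Since $m=O(k)$, these are the required bounds.

It remains to prove $|x_V-P|\le W$ at an arbitrary point $z$.

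*Case 1: $\Pr(I_1\ge k)\le1/2$.* Then $H(1)\le2\sum_{\ell<k}H_\ell$, and Fact 2 gives
$$|x_V-P|\le\sum_{\ell\ge k}|G_\ell|\rho^\ell\le N\rho^kH(1)\le W.$$

*Case 2: $\Pr(I_1\ge k)>1/2$.* The probability $\Pr(I_r\ge k)$ is continuous in $r$ and tends to 0 as $r\to0$. Choose $r\in(0,1)$ at which it equals $1/2$. Lemma 8 gives $\frac12\Pr(I_r>k+w)\le\frac18$, so
$$H(r)\le4\sum_{\ell=k}^{k+w}H_\ell r^\ell.\tag{8}$$
Since $r<1$ and $\pi_\ell\le1$, it follows that
$$N(\rho/r)^kH(r)\le W/2.\tag{9}$$

If $r\ge\rho$, then Fact 2 and (9) give
$$|x_V-P|\le\sum_{\ell=k}^{2m}(\rho/r)^\ell H(r)\le W/2.$$

If $r<\rho$, the same two bounds, applied to the terms with $\ell<k$, give $|P|\le W/2$. Put $t=r/\rho$. By Lemma 7, Fact 3 and (8),
$$0\le x_V\le\frac{G(r)}{h(t)^m}\le\frac{NH(r)}{h(t)^m}\le4N\sum_{\ell=k}^{k+w}H_\ell\,\rho^\ell\frac{t^\ell}{h(t)^m}\le\frac W2.$$
Thus $|x_V-P|\le W$ here as well. ∎

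### B.2 Proof of part (b)

For $m\ge k$, define
$$\theta_m(z)=[\omega^{m-k}]\prod_{j=1}^mM_{a_j}(\omega).$$
This is real, and Cauchy's estimate gives $|\theta_m|\le1$.

The function $\mathbb EM_{a(z)}(\omega)$ vanishes at 0 because $\mathbb Ea=0$. Conditional on $z_T$, the mean of the product therefore vanishes to order at least $m-|T|$. Hence $\mathbb E[\theta_m\mid z_T]=0$ whenever $|T|<k$.

Let $\gamma_m=\mathbb E[\theta_mx_{[m]}]=[\omega^{m-k}]\Phi(\omega)^m$. As in Lagrange inversion, we sum a geometric series on a circle with radius in $(p,1)$. The terms with $m<k$ integrate to zero, so
$$\sum_{m\ge k}\gamma_m=\frac1{2\pi\mathrm i}\oint\frac{\omega^k\,d\omega}{\omega-\Phi(\omega)}=\frac{\rho^k}{1-\Phi'(\rho)}\ge\rho^k,$$
where the last step uses (7).

Since $|\gamma_m|\le p^m$, the terms with $m>Ck$ contribute at most $\rho^k/2$ for a suitable $C$. So some $m\le Ck$ has $\gamma_m\ge\rho^k/(2Ck)$. ∎

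## Appendix C Proofs of Theorem 4 and Proposition 5

### C.1 Proof of Theorem 4(a)

The parameters (6) satisfy $k=L+O(\log L)$, $K=L+O(\sqrt{L\log L})$, $s=O(L)$ and $\tau\ge\varepsilon^{O(1)}$. We may assume $\varepsilon\le1/2$.

If a check fails, there is nothing to prove. Otherwise, for the final $J$, all the sample averages in lines 2 and 3 are at most $3\tau$ in absolute value, and those in line 4 are less than $\varepsilon^2$.

Let $\varepsilon'=\lambda/n\ge\varepsilon$, and let $\beta$ solve (2) restricted to $\mathcal A(J)$. Write $f=\sum_U\beta_Ux_U$ and $\xi=y-f$. Comparison with $\beta=0$ gives $\hat{\mathbb E}\xi^2\le1$ and $\|\beta\|_1\le1/(2\varepsilon)$. The optimality conditions give $\hat{\mathbb E}\xi f\ge0$, and hence $\hat{\mathbb E}f^2\le\hat{\mathbb E}y^2\le1$.

Put $u=|y|+(1+f^2)/2$. Then $|\xi|\le u$ and $\hat{\mathbb E}u\le2$. Expanding $f$ and $f^2$ shows that, for $U\in\mathcal A(J)$ and $\chi\in\mathcal X(J)$,
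$$|\hat{\mathbb E}\xi x_U\chi|\le3\tau\Big(1+\frac1{2\varepsilon}\Big)\le\frac{3\tau}{2\varepsilon^2},\qquad|\hat{\mathbb E}u\chi|\le3\tau\Big(\frac32+\frac1{8\varepsilon^2}\Big)\le\frac{3\tau}{2\varepsilon^2}.\tag{10}$$

By Lemma 1, it suffices to show $|\hat{\mathbb E}\xi x_S|<\varepsilon'$ for every $S\notin\mathcal A(J)$. Put $U=S\cap J$ and $V=S\setminus J$.

If $|U|\ge s$, choose $U'\subseteq U$ of size $s$. By the Cauchy–Schwarz inequality, $|\hat{\mathbb E}\xi x_S|\le(\hat{\mathbb E}x_{U'})^{1/2}<\varepsilon$.

Otherwise $U\in\mathcal A(J)$ and $V\ne\emptyset$. Take $P,W$ for $V$ from Theorem 3(a), and write
$$\hat{\mathbb E}\xi x_S=(\mathbb EP)\,\hat{\mathbb E}\xi x_U+\hat{\mathbb E}[\xi x_U(P-\mathbb EP)]+\hat{\mathbb E}[\xi x_U(x_V-P)].$$
We bound the three terms in absolute value.

- We have $|\mathbb EP|\le p+\Delta$ and $|\hat{\mathbb E}\xi x_U|\le\min\{\varepsilon',1\}$. So the first term is at most $p\varepsilon'+\Delta$.
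- By (10), the second term is at most $3\tau A/(2\varepsilon^2)$.
- The third term is at most $\hat{\mathbb E}[uW]$, which by (10) is at most $2\Delta+3\tau A/(2\varepsilon^2)$.

The total is at most
$$p\varepsilon'+3\Delta+\frac{3\tau A}{\varepsilon^2}\le p\varepsilon'+\frac34(1-p)\varepsilon<\varepsilon'.$$
∎

### C.2 Proof of Theorem 4(b)

Let $\mathcal G$ consist of all functions $x_U\chi$ with $|U|\le s$ and $\deg\chi\le K$. Then $|\mathcal G|\le(6d)^{s+K}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/d$,
$$|\hat{\mathbb E}gg'-\mathbb Egg'|\le\tau^2/2\quad\text{for all }g,g'\in\mathcal G.\tag{11}$$
This event does not involve $y$. On it, lines 3 and 4 pass for every $J$, since the population means there are 0 and at most $\varepsilon^2/4$, respectively.

Fix $v\in\{y,|y|\}$, and let $g_1,\dots,g_R$ be the functions $x_U\chi$ selected with $v$ in line 2. Each $g_t$ has a centred factor in a covariate that appears in none of its other factors and in no earlier $g_{t'}$. Hence $\mathbb Eg_tg_{t'}=0$ for $t\ne t'$. With suitable signs $\sigma_t$, the Cauchy–Schwarz inequality and (11) give
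$$R\tau\le\hat{\mathbb E}\Big[v\sum_t\sigma_tg_t\Big]\le\big(R+R^2\tau^2/2\big)^{1/2}.$$
Thus $R\le2/\tau^2$.

The loop therefore runs at most $4/\tau^2$ times, and $|J|\le4K/\tau^2=e^{O(L)}$. So $J$ has at most $(|J|+1)^s=e^{O(L^2)}$ subsets of size at most $s$. There are at most $(6d)^K$ characters of degree at most $K$. Multiplying these counts gives the stated cost. ∎

### C.3 Proof of Theorem 4(c)

Let $k$ now be the largest integer with $\rho^k/(C_0k)\ge2\varepsilon$. Then $L-O(\log L)\le k\le L$. Take $m$ and $\theta$ from Theorem 3(b).

Greedily choose a family $\mathcal S$ of $m$-subsets of $[d]$ whose pairwise intersections have fewer than $k$ elements. Each choice excludes at most $\binom mk\binom{d-k}{m-k}$ sets, so
$$|\mathcal S|\ge\binom dk\Big/\binom mk^2\ge4^{-m}\binom dk.$$

Let $\mathbb E_0$ denote expectation under pure noise. For $S\in\mathcal S$, let $\mathbb E_S$ denote expectation under the law with density $1+y\,\theta(z_S)$ relative to pure noise. By Theorem 3(b), the functions $y\,\theta(z_S)$ are pairwise orthogonal under pure noise and have norm at most 1. For every query $q$, Bessel's inequality gives
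$$\sum_{S\in\mathcal S}(\mathbb E_Sq-\mathbb E_0q)^2\le1.\tag{12}$$

Set $B=\frac15\tau^24^{-m}\binom dk$. This lies between the claimed lower bound and $d^L$. Run the rule with the answers $\langle q\rangle=\mathbb E_0q$. By Hoeffding's inequality, the first $\lfloor B\rfloor$ answers are admissible for a pure-noise sample with probability at least $1-1/d$. It therefore suffices to show that this run costs more than $B$.

Suppose it does not, and let $\mathcal A$ be its output. List its queries together with the functions $yx_U$ for $U\in\mathcal A$. The list has at most $B$ members. By (12), each member satisfies $|\mathbb E_Sq-\mathbb E_0q|>\tau/2$ for at most $4/\tau^2$ sets $S$. Since $4B/\tau^2<|\mathcal S|$, some $S$ satisfies $|\mathbb E_Sq-\mathbb E_0q|\le\tau/2$ for the whole list.

Draw $n$ instances from the law indexed by this $S$. With positive probability, the sample averages of all listed functions, and of $yx_S$, are within $\tau/2$ of their means. Fix such a training set. The same answers are admissible for it, so the rule again returns $\mathcal A$.

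On this training set, $|\hat{\mathbb E}yx_U|\le\tau\le\varepsilon$ for every $U\in\mathcal A$. Thus $\beta=0$ solves the problem restricted to $\mathcal A$. But
$$\hat{\mathbb E}yx_S\ge2\varepsilon-\tau/2>\varepsilon,$$
so $\beta=0$ does not solve the full problem. Hence $\mathcal A$ contains the support of no solution, which contradicts safety. ∎

### C.4 Proof of Proposition 5

Let $b_S^\pm=\hat{\mathbb E}[x_S\mathbf 1\{y=\pm1\}]$. By Hoeffding's inequality, with the stated probability,
$$|b_S^\pm-p^{|S|}/2|\le\varepsilon/4\quad\text{for all }|S|\le s.$$
Together with anti-monotonicity, this gives $b_S^\pm<\varepsilon$ whenever $p^{|S|}\le\varepsilon$. It follows that $|\hat{\mathbb E}yx_S|=|b_S^+-b_S^-|<\varepsilon$ for every $S$, so the optimal residual is $y$.

The supremum of the left side of (3) is then $\max\{b_S^+,b_S^-\}$. This is less than $\varepsilon$ when $p^{|S|}\le\varepsilon$, and greater than $\varepsilon$ when $p^{|S|}\ge3\varepsilon$. ∎
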